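# Minimax Error Rates of Coordinate-free Isoline Tracking in Smooth 2-D Scalar Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a constant-speed Dubins robot can follow an isoline of an unknown field from noise-free measurements of the concentration and its rate. The field is static and $C^m$, $m\ge4$, with known bounds, and the isoline is one regular closed curve around a region of higher concentration. The robot starts in a fixed band around it with roughly the right heading. When the turning-rate limit and $K$ are large enough, we prove that the least uniform steady-state error over all nonlinear controllers with $n$ states and incremental gain $K$ is $n^{2-m}(n+K)^{-2}$, up to constant factors. This rate is attained by a PI-like controller with a bank of integrators clocked by the filtered turning command. It needs neither the position of the robot nor the length of the isoline. With infinitely many integrators, it achieves zero steady-state error in every such field at a fixed finite gain.

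## I. Introduction

In isoline tracking, a sensing robot has to travel along the curve on which an unknown field takes a prescribed value. Typical curves are the edge of a pollutant cloud and a contour of sea temperature.

Some methods estimate the field gradient, for instance with a formation of robots [3]. A single robot without GPS usually relies on gradient-free feedback instead. The sliding mode law of [4] tracks exactly under ideal switching, but it is discontinuous and so has no finite gain. Continuous alternatives include the PD law of [5] and the PI-like law of Dong and You [1], [2].

The PI-like law has two means of reducing the error. Its proportional gain $k_p$ gives a bound of order $1/k_p$ in general fields, and its integrator removes the error, locally, in circular fields. In other fields the required turning rate is an unknown function of position, and [2] regards this as ruling out exact tracking. This leaves a basic question: how much accuracy can gain and memory provide in a general field, and which controller makes the best use of them?

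In this paper, we answer the question up to constants for static $C^m$ fields, $m\ge4$, with one regular closed isoline around a region of higher concentration. The robot starts near the isoline with a suitable heading, and the gain and turning-rate limits exceed fixed thresholds. We prove three results.

1. Every controller with $n$ states and incremental gain $K$ has a uniform steady-state error of at least $c\,n^{2-m}(n+K)^{-2}$. It may be nonlinear and time-varying.
2. An explicit PI-like controller attains this rate jointly in $n$ and $K$. The isoline need not be convex, and the admissible initial poses do not depend on $n$ or $K$.
3. Its infinite-order version tracks every isoline in the class exactly with a fixed gain.

The main obstacle to the design is that the robot does not know its place on the isoline, and the lap time is unknown and depends on the control. We use the fact that the heading gains $2\pi$ on each lap of a simple closed curve. A low-pass filtered heading is therefore a phase variable that stays synchronized with the robot.

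Section II states the problem and the main theorem. Section III gives the controller and compares it with earlier work. Sections IV and V prove the upper and lower bounds, and Section VI concludes.

## II. Problem Formulation

We normalize the speed to one and the desired level to zero. The robot and its tracking error in a field $F$ are
$$
\dot p=[\cos\theta,\ \sin\theta]^\top,\qquad \dot\theta=\omega,\qquad \varepsilon(t)=F(p(t)). \tag{1}
$$

Fix an integer $m\ge4$ and positive numbers $\gamma_1,\gamma_2,b,\bar\ell$. Let $\mathcal F$, assumed nonempty, consist of all $F\in C^m(\mathbb R^2)$ such that

- $\sup\|D^jF\|<\gamma_2$ for $1\le j\le m$;
- the band $\{|F|\le b\}$ is compact, and $\|\nabla F\|>\gamma_1$ on it;
- the isoline $\Gamma=\{F=0\}$ is a simple closed curve of length $\ell<\bar\ell$, with $F>0$ inside.

The designer knows $\mathcal F$ but not $F$. An initial pose is *admissible* if $|\varepsilon(0)|\le b/2$, $|\dot\varepsilon(0)|\le\gamma_1/2$, and $\nabla F$ points to the left of the robot.

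A *controller of order $n$* has the form
$$
\dot z=f(t,z,\varepsilon,\dot\varepsilon),\qquad \omega=g(t,z,\varepsilon,\dot\varepsilon),\qquad z\in\mathbb R^n, \tag{2}
$$
with a fixed $z(0)$. The maps $f,g$ are piecewise continuous in $t$ and locally Lipschitz in the other arguments, locally uniformly in $t$. A *run* is a solution of (1)–(2) for some $F\in\mathcal F$ and some admissible pose. We require that all runs exist for $t\ge0$ and obey a turning-rate limit $|\omega|\le\bar\omega$.

Let $\Delta$ denote the difference between two runs, possibly in different fields. The controller has *gain at most $K$* if $\Delta z(t_0)=0$ implies
$$
|\Delta\omega(t)|\le K^2\max_{[t_0,t]}|\Delta\varepsilon|+K\max_{[t_0,t]}|\Delta\dot\varepsilon|,\qquad t_0\le t\le t_0+1. \tag{3}
$$
This notion does not depend on the coordinates of $z$. It is scaled so that the PD law $\omega=-K^2\varepsilon-K\dot\varepsilon$ satisfies (3).

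The *uniform steady-state error* of a controller is
$$
\limsup_{t\to\infty}\ \sup_{\text{runs}}|\varepsilon(t)|.
$$
Let $\mathcal E(n,K)$ be its infimum over all controllers of order at most $n$ and gain at most $K$.

**Theorem 1.** *There are $\omega_0,K_0$, depending only on $\mathcal F$, with the following property. For each $\bar\omega\ge\omega_0$ there are $c,C>0$ such that, for all $n\ge1$ and $K\ge K_0$,*
$$
\frac{c}{n^{m-2}(n+K)^2}\le \mathcal E(n,K)\le\frac{C}{n^{m-2}(n+K)^2}. \tag{4}
$$

Thus an accuracy $\delta$ costs a gain of order $\delta^{-1/2}$ when $n$ is fixed, and a number of states of order $\delta^{-1/m}$ when $K$ is fixed.

## III. Controller Design

### A. A PI-like controller with a heading clock

Let $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. For an integer $N\ge0$ and parameters $P,k>0$, set
$$
\omega=u-P\operatorname{sat}(ke),\qquad e=\dot\varepsilon+k^{-1}\operatorname{sat}(k^2\varepsilon),\qquad u=\sum_{|j|\le2N}a_j\exp(\mathrm ij\psi). \tag{5}
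$$
Here $e$ is the sliding surface error of [1], with $\operatorname{sat}$ in place of $\tanh$. The proportional gain is $k_p=Pk$. The phase $\psi$ comes from the clock
$$
\dot\psi=\Omega,\qquad \dot\Omega=\lambda(\omega-\Omega), \tag{6}
$$
where $\lambda>0$ is small. The integrators are held at zero until a time $t_1$, and afterwards obey
$$
\dot a_j=-\Omega q_j\Big[\chi_j\,e\exp(-\mathrm ij\psi)+\frac{1-\chi_j}{\Lambda}a_j\Big], \tag{7}
$$
where
$$
q_j=(1+j^2)^{-2},\qquad M=N+\tfrac12,\qquad \Lambda=M+k_p,\qquad \chi_j=\chi(j/M).
$$
The fixed function $\chi:\mathbb R\to[0,1]$ is smooth and even. It equals one on $[-1,1]$ and is positive exactly on $(-2,2)$.

All states start at zero. Since $a_{-j}=\bar a_j$, the order is $4N+3$. The harmonics $|j|\le N$ have pure integrators, and the leakage in the others serves to obtain a sharp pointwise estimate. By $N=\infty$ we mean that $j$ ranges over $\mathbb Z$, with $\chi_j=1$ and no leakage.

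### B. Comparison with earlier work

Banks of harmonic integrators belong to repetitive control [6]. The closest result is that of Astolfi, Praly and Marconi [7], for minimum-phase plants under forcing of known period. They obtain a domain of attraction independent of the number of oscillators, an $L^2$ error that decreases with this number, and exact regulation with infinitely many oscillators. Our use of summable weights for a uniform Lyapunov estimate follows their approach. Consolini and Verrelli [8] learn a periodic path curvature as a function of arc length. In our problem neither the period nor the arc length along $\Gamma$ is available, and we seek a pointwise bound that is sharp in both order and gain.

On the negative side, Bin, Astolfi and Marconi [9] exhibit a regulation problem that no smooth finite-dimensional regulator solves exactly under unstructured $C^0$ perturbations. Theorem 1 gives the size of the unavoidable error for isoline tracking.

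We borrow three further tools. The Borsuk–Ulam argument comes from the theory of nonlinear widths [10], the nested saturations from [11], and the passage from weighted $L^2$ bounds to pointwise bounds from finite element analysis [12].

## IV. Isoline Tracking in Scalar Fields

In this section, $c,C,C_1,C_2$ are positive constants that depend only on $\mathcal F$, and never on $P,k,N$. We take $P$ large first, and then $k$ large compared with $P$. Constants $C_*$ may also depend on $P,k,N$, but not on the run.

### A. Coordinates along the isoline

Put $\nu=2\pi/\ell$. The curvature of $\Gamma$ is at most $\gamma_2/\gamma_1$ in magnitude, so $c\le\nu\le C$. Let $X(\sigma,0)$ be a $2\pi$-periodic counterclockwise parametrization of $\Gamma$ with constant speed, and extend it by $\partial_\varepsilon X=\nabla F/\|\nabla F\|^2$. Then $F(X(\sigma,\varepsilon))=\varepsilon$, and $X$ gives coordinates on the band. The derivatives of $X$ and its inverse up to order $m-1$ are bounded by $C$.

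Write $\eta=\dot\varepsilon$. Let $\mathcal D$ be the set of poses with $|\varepsilon|\le b$, $|\eta|\le\gamma_1/2$ and the gradient on the left. In the coordinates $(\sigma,\varepsilon,\eta)$ on $\mathcal D$,
$$
\theta=\sigma+A,\qquad \dot\sigma=S,\qquad \dot\eta=B(\omega-U), \tag{8}
$$
where
$$
B=\sqrt{\|\nabla F\|^2-\eta^2}\in[\gamma_1/2,\gamma_2],\qquad U=-\dot p^\top\nabla^2F\,\dot p/B,\qquad S(\sigma,0,0)=\nu.
$$
The functions $A,S,B,U$ are $2\pi$-periodic in $\sigma$ and have $C^2$ norms at most $C$. For $A$, periodicity holds because the tangent of a counterclockwise simple closed curve turns by $2\pi$ (Hopf's Umlaufsatz).

Let $A_0=A(\cdot,0,0)$, and let $A_1$ be the periodic solution of $\nu\,dA_1/d\sigma=\lambda(A_0-A_1)$. Then $\|A_1\|_\infty\le\|A_0\|_\infty\le C$. The function $\Psi(\sigma)=\sigma-\nu/\lambda+A_1(\sigma)$ satisfies
$$
\nu\Psi_\sigma=\nu+\lambda(A_0-A_1)=\lambda(\sigma+A_0-\Psi).
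$$
Fix $\lambda$, depending only on $\mathcal F$, so small that $1/2\le\Psi_\sigma\le3/2$. Then $x=\Psi(\sigma)$ is a coordinate that gains $2\pi$ per lap. From now on, we regard the coefficients in (8) as functions of $(x,\varepsilon,\eta)$.

By (6), $\Omega-\lambda(\theta-\psi)$ is constant. Shifting $\psi$ and rotating each $a_j$ accordingly leaves (5)–(7) unchanged. When studying a single run, we may therefore assume $\Omega=\lambda(\theta-\psi)$. The phase error $\zeta=x-\psi$ then obeys
$$
\Omega=\Omega_0+\lambda\zeta,\qquad \dot\zeta=-\lambda\zeta+G, \tag{9}
$$
where
$$
\Omega_0=\nu\Psi_\sigma+\lambda(A-A_0),\qquad G=\Psi_\sigma(S-\nu)-\lambda(A-A_0).
$$
Since $\Omega(0)=0$, we have $|\zeta(0)|\le C$. Since $G(x,0,0)=0$,
$$
|G|+|\partial_xG|\le C(|\varepsilon|+|\eta|). \tag{10}
$$

The function $\kappa(x)=U(x,0,0)$ is the curvature of $\Gamma$, and $\|\kappa\|_{C^{m-2}}\le C$. Let $\kappa_N$ be its best uniform approximation by a trigonometric polynomial of degree at most $N$. Jackson's theorem [13, Ch. 7] gives
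$$
\rho_N(F):=\|\kappa-\kappa_N\|_\infty\le CM^{2-m}. \tag{11}
$$
We also use Bohr's inequality [13, Ch. 7]. If a $2\pi$-periodic $C^1$ function $y$ has Fourier coefficients $\hat y_j=0$ for $|j|\le N$, then
$$
\|y\|_\infty\le\frac{\pi}{2(N+1)}\|y'\|_\infty. \tag{12}
$$

### B. The tracking error

**Proposition 1.** *There are $P$ and $k_0$, depending only on $\mathcal F$, such that for every $k\ge k_0$ a release time $t_1=Ck$ gives the following for all $N\in\{0,1,\dots,\infty\}$.*

*(a) All runs of (5)–(7) exist for $t\ge0$ and satisfy $|\omega|\le2P$. The gain is at most $CPk$.*

*(b) If $N<\infty$, every run satisfies*
$$
|\varepsilon(t)|\le\frac{C\rho_N(F)}{(N+k)^2}+C_*\exp(-t/C_*).
$$

*(c) If $N=\infty$, every run satisfies $\varepsilon(t)\to0$ and $\dot\varepsilon(t)\to0$.*

We prepare the proof with three lemmas. Put $\xi=k\varepsilon$. By (10), we can fix $C_1\ge1$ such that $|G|\le\frac12\lambda C_1\max\{|\eta+\xi|,|\xi|\}$. Define
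$$
\mathcal R=\{(e,\xi,\zeta):\ |e|\le1/(2k),\ |\xi|\le1/k,\ |\zeta|\le C_1/k\}.
$$

**Lemma 1.** *There is $t_1=Ck$ such that, for as long as $|u|\le P/4$, the pose stays in $\mathcal D$, $|\zeta|\le C$, and $(e,\xi,\zeta)\in\mathcal R$ when $t\ge t_1$.*

*Proof.* Choose $P$ so large that, throughout the class,
$$
\tfrac12\gamma_1(P/4-\sup|U|)\ge\alpha_0:=\max\{2,\gamma_1^2/b\}.
$$
By (8), $ke\ge1/2$ implies $\dot\eta\le-\alpha_0$, and $ke\le-1/2$ implies $\dot\eta\ge\alpha_0$. Three bounds are now reached in turn, and each persists once reached.

First, $|k\eta|\ge3/2$ implies that $|ke|\ge1/2$ and that $e$ has the sign of $\eta$. So $|\eta|$ decreases at rate at least $\alpha_0$ until $|k\eta|\le3/2$. This takes time at most $C$ and changes $\varepsilon$ by at most $\gamma_1^2/(8\alpha_0)\le b/8$.

Next, while $|ke|\ge1/2$, we have $\frac{d}{dt}|ke|\le-k(\alpha_0-3/2)\le-k/2$ almost everywhere. Thus $|ke|\le1/2$ after a further time $4/k$, in which $\varepsilon$ changes by at most $6/k^2$.

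Finally, $\frac{d}{dt}(k^2\varepsilon)=k(ke-\operatorname{sat}(k^2\varepsilon))$. So $|k^2\varepsilon|$ decreases at rate at least $k/2$ until it is at most one. This takes time at most $2bk$.

The pose stays in $\mathcal D$ throughout, so (9) gives $|\zeta|\le C$. After the third stage, $|G|\le\lambda C_1/(2k)$. Hence $|\zeta|\le C_1/k$ after a further time $C\ln k$. ∎

On $\mathcal R$ both saturations are inactive, $\eta=e-\xi$, and $\nu/4\le\Omega\le2\nu$. We can therefore use $\psi$ as the independent variable. With a prime for $d/d\psi$ and $\beta=\Omega/B\in[c,C]$, the closed loop for $t\ge t_1$ is
$$
\begin{aligned}
\beta e'&=u-k_pe-U+k\eta/B,\\
\Omega\xi'&=k(e-\xi),\\
\Omega\zeta'&=-\lambda\zeta+G,\\
a_j'&=-q_j\big[\chi_je\exp(-\mathrm ij\psi)+(1-\chi_j)a_j/\Lambda\big].
\end{aligned} \tag{13}
$$
Here $B,U,G,\Omega_0$ are evaluated at $(\psi+\zeta,\xi/k,e-\xi)$. Hence (13) has period exactly $2\pi$, whatever the lap time. Below, "periodic" refers to this period.

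For $N<\infty$, let $T$ be the operator that multiplies the $j$th Fourier coefficient by $\chi_j$.

**Lemma 2.** *Let $\beta$ and $r$ be continuous and periodic, with $c\le\beta\le C$. There is a unique periodic $y\in C^1$ such that $e=(Ty-y)/\Lambda$ solves*
$$
\beta e'+k_pe=Ty+r. \tag{14}
$$
*Moreover, $\hat e_j=0$ for $|j|\le N$, and*
$$
\|y\|_2+\|e'\|_\infty+\Lambda\|e\|_\infty\le C_2\|r\|_\infty.
$$

*Proof.* The low coefficients of $e$ vanish because $\chi_j=1$ for $|j|\le N$. With $\partial=d/d\psi$, equation (14) reads $\mathcal Ly=-r$, where
$$
\mathcal L=\Lambda^{-1}\big(\beta\partial+k_p-\beta\,\partial T+MT\big).
$$

Take any real periodic $y\in H^1$ and put $r=-\mathcal Ly$. By Parseval's identity,
$$
\langle Ty,e'\rangle=\langle e,e'\rangle=0,\qquad \langle Ty,e\rangle\le0,\qquad M\|e\|_2\le\|e'\|_2.
$$
Testing (14) with $e'$ gives $\|e'\|_2\le C\|r\|_2$. Testing it with $e$ then gives $k_p\|e\|_2\le C\|r\|_2$, and (14) itself gives $\|Ty\|_2\le C\|r\|_2$. As $y=Ty-\Lambda e$, we obtain
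$$
\|y\|_2\le C\|\mathcal Ly\|_2. \tag{15}
$$
The operator $\mathcal L:H^1\to L^2$ is a finite-rank perturbation of the invertible operator $\Lambda^{-1}(\beta\partial+k_p)$. It is injective by (15), and hence invertible. For continuous $r$, (14) shows that $y\in C^1$.

We turn to the pointwise bounds. The operator $T$ is convolution with $Z(s)=\frac1{2\pi}\sum_j\chi_j\exp(\mathrm ijs)$. Since $\chi$ is smooth with compact support, Poisson summation gives
$$
|Z(s)|+M^{-1}|Z'(s)|\le CM(1+M|s|)^{-4},
$$
where $|s|$ denotes distance to zero on the circle.

Fix $\psi_*$ and $\mu\in(0,1]$, and let $w(\psi)=(1+\mu M|\psi-\psi_*|)^{-1}$. Then
$$
|w'|\le\mu Mw,\qquad |w(\psi)-w(s)|\le\mu M|\psi-s|\,w(s).
$$
By Young's convolution inequality, the commutators with multiplication by $w$ satisfy
$$
\|[T,w]y\|_2\le C\mu\|wy\|_2,\qquad \|[\partial T,w]y\|_2\le C\mu M\|wy\|_2.
$$
Since $M\le\Lambda$, it follows that $\|\mathcal L(wy)-w\mathcal Ly\|_2\le C\mu\|wy\|_2$. Apply (15) to $wy$, and fix $\mu$ small enough to absorb this term. Then
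$$
\|wy\|_2\le C\|wr\|_2\le CM^{-1/2}\|r\|_\infty.
$$
Also $\|Z(\psi_*-\cdot)/w\|_2\le CM^{1/2}$. The Cauchy–Schwarz inequality now gives $|Ty(\psi_*)|\le C\|r\|_\infty$ for every $\psi_*$.

Evaluating (14) at the extrema of $e$ yields $k_p\|e\|_\infty\le C\|r\|_\infty$, and then $\|e'\|_\infty\le C\|r\|_\infty$. Finally, (12) gives $M\|e\|_\infty\le C\|r\|_\infty$. ∎

Define $\|a\|_*^2=\sum_j|a_j|^2/(q_j\chi_j)$. Since $\sum_j(1+j^2)q_j<\infty$,
$$
\sum_j(1+|j|)|a_j|\le C\|a\|_*. \tag{16}
$$

**Lemma 3.** *System (13) has a periodic solution, marked by $\circ$, with $(e^\circ,\xi^\circ,\zeta^\circ)\in\mathcal R$, $\|a^\circ\|_*\le C$ and $|(\beta^\circ)'|\le C$. If $N<\infty$, then*
$$
\|\varepsilon^\circ\|_\infty\le C\rho_N(F)/(N+k)^2.
$$
*If $N=\infty$, then $e^\circ=\xi^\circ=\zeta^\circ=0$.*

*Proof.* For $N=\infty$, take $a_j^\circ=\hat\kappa_j$ and $e^\circ=\xi^\circ=\zeta^\circ=0$. The norm bound holds because $\|\kappa\|_{H^2}\le C$.

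Let $N<\infty$, $\rho=\rho_N(F)$ and $d=2C_2\rho/\Lambda$. Then $kd\le C\rho/P\le1/2$. Let $\mathcal K$ be the closed convex set of continuous periodic triples $(e,\xi,\zeta)$ with
$$
\|e\|_\infty\le d,\qquad\|\xi\|_\infty\le d,\qquad\|\zeta\|_\infty\le C_1d.
$$
These triples take values in $\mathcal R$. Given one of them, evaluate $\eta,\beta,\Omega,B,U,G$ along it. Let $v_j$ be the periodic solution with zero mean of
$$
v_j'=-q_j\big[\chi_j(e\exp(-\mathrm ij\psi)-\hat e_j)+(1-\chi_j)v_j/\Lambda\big].
$$
For $l\ne0$, its $l$th Fourier coefficient has modulus at most $q_j\chi_j|\hat e_{j+l}|/|l|$. Hence $\|v_j\|_\infty\le Cq_j\chi_jd$. Set
$$
r=\kappa_N+\sum_jv_j\exp(\mathrm ij\psi)-U+k\eta/B.
$$
Since $|U-\kappa(\psi)|\le Cd$, we have $\|r\|_\infty\le\rho+Ckd\le2\rho$ for large $P$.

Define $y$ and $e_+$ by Lemma 2, and let $\xi_+,\zeta_+$ be the periodic solutions of
$$
\Omega\xi_+'=k(e-\xi_+),\qquad\Omega\zeta_+'=-\lambda\zeta_++G.
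$$
Lemma 2 and evaluation at extrema show that $(e_+,\xi_+,\zeta_+)\in\mathcal K$. The image of this map is bounded in $C^1$, so it is relatively compact. The map is continuous, since the linear problems have unique solutions obeying these bounds. By Schauder's theorem it has a fixed point $(e^\circ,\xi^\circ,\zeta^\circ)$.

At the fixed point, put
$$
a_j^\circ=(\widehat{\kappa_N})_j+\chi_j\hat y_j+v_j.
$$
Then (14) is the first equation of (13). The last equation of (13) follows from $\hat e^\circ_j=-(1-\chi_j)\hat y_j/\Lambda$ and $(1-\chi_j)(\widehat{\kappa_N})_j=0$.

Comparing $\kappa_N$ with the $N$th Fourier sum of $\kappa$ gives $\|\kappa_N\|_{H^2}\le C+CM^2\rho$. By (11) and $m\ge4$,
$$
\|a^\circ\|_*\le C\big(\|\kappa_N\|_{H^2}+M^2\|y\|_2+d\big)\le C+CM^2\rho\le C.
$$
Lemma 2 and (13) bound the derivatives of $e^\circ,\xi^\circ,\zeta^\circ$ by $C$. The same then holds for $\beta^\circ$ and $\Omega^\circ$.

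It remains to estimate $\varepsilon^\circ=\xi^\circ/k$, and we drop the mark $\circ$. We already have $\|\varepsilon\|_\infty\le d/k$. Let $Y$ be the primitive of $e$ with zero mean, so that $\|Y\|_\infty\le Cd/M$ by (12). Since $\Omega\varepsilon'+k\varepsilon=e$, the function $\varepsilon_1=\varepsilon-Y/\Omega$ solves
$$
\Omega\varepsilon_1'+k\varepsilon_1=(\Omega'-k)Y/\Omega.
$$
Evaluation at extrema gives $\|\varepsilon_1\|_\infty\le C\|Y\|_\infty$. Therefore
$$
\|\varepsilon\|_\infty\le Cd\min\{1/k,1/M\}\le C\rho/(N+k)^2.\qquad∎
$$

*Proof of Proposition 1.*

**Step 1: a Lyapunov estimate uniform in $N$.** For $N=\infty$, the closed loop is locally Lipschitz in the Hilbert norm $\|\cdot\|_*$, by (16) and $\sum j^2q_j<\infty$. So local solutions exist for every $N$.

Consider a run for $t\ge t_1$, for as long as $|u|\le P/4$. A tilde denotes its difference from the periodic solution at the same $\psi$. Both triples $(e,\xi,\zeta)$ lie in the convex set $\mathcal R$, where $k|\eta|\le3/2$ and $|\zeta|+|G|+|\partial_xG|\le C/k$. Along the run, $|e'|\le CP$. Subtraction in (13) gives
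$$
\begin{aligned}
\beta^\circ\tilde e'&=\tilde u-k_p\tilde e+R_1,& |R_1|&\le C(k|\tilde e|+k|\tilde\xi|+P|\tilde\zeta|),\\
\tilde\xi'&=-k\tilde\xi/\Omega^\circ+R_2,& |R_2|&\le C(k|\tilde e|+|\tilde\xi|+|\tilde\zeta|),\\
\tilde\zeta'&=-\lambda\tilde\zeta/\Omega^\circ+R_3,& |R_3|&\le C(|\tilde e|+|\tilde\xi|+|\tilde\zeta|/k).
\end{aligned} \tag{17}
$$
The bounds follow from the mean value theorem, $k\ge P$, and the formulas
$$
\begin{aligned}
R_1&=-(\beta-\beta^\circ)e'-(U-U^\circ)+k(\eta/B-\eta^\circ/B^\circ),\\
R_2&=k\tilde e/\Omega^\circ+k\eta\,(1/\Omega-1/\Omega^\circ),\\
R_3&=(G-G^\circ)/\Omega^\circ+(G-\lambda\zeta)(1/\Omega-1/\Omega^\circ).
\end{aligned}
$$

Let
$$
V=\beta^\circ\tilde e^2+\tilde\xi^2+\tilde\zeta^2+\|\tilde a\|_*^2,\qquad Q=\sum_j\frac{1-\chi_j}{\Lambda\chi_j}|\tilde a_j|^2,
$$
with $Q=0$ if $N=\infty$. By (13), $(\|\tilde a\|_*^2)'=-2\tilde e\tilde u-2Q$. The terms in $\tilde u$ therefore cancel, and
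$$
\begin{aligned}
V'\le{}&-(2P-C)k\tilde e^2-(ck-C)\tilde\xi^2-(c-C/k)\tilde\zeta^2-2Q\\
&+Ck|\tilde e\tilde\xi|+CP|\tilde e\tilde\zeta|+C|\tilde\xi\tilde\zeta|.
\end{aligned}
$$
By Young's inequality, the second line is at most
$$
C(k+P^2)\tilde e^2+(ck/2+C)\tilde\xi^2+(c/2)\tilde\zeta^2.
$$
Taking $P$ large and then $k_0$ large, we get
$$
V'\le-cD,\qquad D=\tilde e^2+\tilde\xi^2+\tilde\zeta^2+Q. \tag{18}
$$

At $t_1$ we have $a=0$, so $V\le C$ by Lemma 3. Hence $\|a\|_*\le C$ and $|u|\le C$. This constant does not depend on $P$, so we may assume it is less than $P/4$. By continuation, the run exists for all time, $|\omega|\le2P$, and (18) holds for all $t\ge t_1$.

**Step 2: the gain.** Take two runs with the same controller state at $t_0$, in the original unshifted variables. Put
$$
\Sigma=|\Delta\psi|+|\Delta\Omega|+\|\Delta a\|_*,\qquad \Xi(t)=k^2\max_{[t_0,t]}|\Delta\varepsilon|+k\max_{[t_0,t]}|\Delta\dot\varepsilon|.
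$$
Along every run, $|e|$, $|\Omega|$ and $\|a\|_*$ are at most $C$. We have $k|\Delta e|\le\Xi$, and $|\Delta u|\le C\Sigma$ by (16).

The map $\psi\mapsto(q_j\chi_j\exp(-\mathrm ij\psi))_j$ is bounded and Lipschitz in $\|\cdot\|_*$, uniformly in $N$. The leakage factors $q_j(1-\chi_j)/\Lambda$ are at most one. Thus (6)–(7) give
$$
\Sigma(t)\le C\int_{t_0}^t(\Sigma+P\Xi).
$$
By Gronwall's inequality, $|\Delta\omega|\le C\Sigma+P\Xi\le CP\Xi$ on $[t_0,t_0+1]$. This proves (a).

**Step 3: finite $N$.** Let $I=[\psi_0,\psi_0+2\pi]$ lie after the release, and put
$$
D_I=\int_ID,\qquad u_0(\psi)=\sum_j\tilde a_j(\psi_0)\exp(\mathrm ij\psi).
$$
By (13), $\|\tilde a'\|_*\le C_*\sqrt D$. So $\|\tilde a-\tilde a(\psi_0)\|_*\le C_*\sqrt{D_I}$ on $I$.

Let $\vartheta(\psi)=\sin^2((\psi-\psi_0)/2)$, which vanishes at both ends of $I$. Multiply the first equation of (17) by $\vartheta u_0/\beta^\circ$, integrate over $I$, and integrate the term $\tilde e'$ by parts. This gives
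$$
\int_I\vartheta u_0^2/\beta^\circ\le C_*\|\tilde a(\psi_0)\|_*\sqrt{D_I}.
$$
Norms on the trigonometric polynomials of degree at most $2N$ are equivalent, so the left side is at least $\|\tilde a(\psi_0)\|_*^2/C_*$. It follows that $\int_IV\le C_*D_I$. By (18),
$$
V(\psi_0+2\pi)\le C_*\big(V(\psi_0)-V(\psi_0+2\pi)\big).
$$
Thus $V$ decays geometrically at a rate common to all runs. Since $\dot\psi\ge c$, Lemma 3 gives (b).

**Step 4: $N=\infty$.** By (18), $e$ and $\xi$ are square integrable in $\psi$, and by (13) their derivatives are bounded. Barbalat's lemma shows that both tend to zero, which proves (c). ∎

**Remark 1.** If $\Gamma$ is a circle, then $\rho_0(F)=0$. One integrator then removes the error from every admissible pose, even when the field itself is not circular.

## V. A Lower Bound for All Controllers

In this section, constants may depend on $\mathcal F$, $\bar\omega$ and a fixed field $F_0\in\mathcal F$.

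**Proposition 2.** *For every $\bar\omega>0$ there is $c>0$ such that any controller of order at most $n$ and gain at most $K$, with $n,K\ge1$, has uniform steady-state error at least $c\,n^{2-m}(n+K)^{-2}$.*

We find two fields that bring the closed loop to the same state at a late time, and show that the gain is too small to follow both afterwards. We use the following consequence of Taylor's formula. On an interval of length one, every function $y$ with Lipschitz derivative satisfies
$$
\sup|\dot y|\le\frac2\tau\sup|y|+\tau\sup|\ddot y|,\qquad0<\tau\le\tfrac12. \tag{19}
$$

*Proof.*

**Step 1: a family of fields.** Let $\Gamma_0$ be the isoline of $F_0$, with length $\ell$. Put $J=n+4$ and $L=\lceil4\ell\rceil$. Place points $o_1,\dots,o_{LJ}$ in order on $\Gamma_0$, equally spaced in arc length. Let $h=c_0/J$. For a small constant $c_0$, these points are at least $6h$ apart. All smallness conditions on $h$ below are met by decreasing $c_0$.

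Fix a smooth $\varphi:\mathbb R^2\to[0,1]$ that equals one for $\|p\|\le1/2$ and zero for $\|p\|\ge1$. For $\alpha$ on the boundary of the cube $[-1,1]^J$, with indices read modulo $J$, define
$$
F_\alpha=F_0+\Phi_\alpha,\qquad \Phi_\alpha(p)=H\sum_{i=1}^{LJ}\alpha_i\,\varphi\Big(\frac{p-o_i}{h}\Big),\qquad H=c_1h^m.
$$
The supports are disjoint, so $\|\Phi_\alpha\|_{C^m}\le Cc_1$. The bounds defining $\mathcal F$ are strict, and a regular isoline persists under small perturbations. Hence $F_\alpha\in\mathcal F$ for a small constant $c_1$.

Start the robot at a fixed point of $\Gamma_0$, along the counterclockwise tangent. This pose is admissible for every $F_\alpha$.

**Step 2: two runs in the same state.** Let $\mu\in(0,1/4]$, and suppose that the uniform steady-state error is less than
$$
\delta=\frac{\mu H}{(1+Kh)^2}.
$$
Then there is $t_0$ such that $|\varepsilon(t)|\le\delta$ for all $t\ge t_0$ and all $\alpha$.

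The map $\alpha\mapsto(p(t_0),\theta(t_0),z(t_0))\in\mathbb R^{n+3}$ is continuous, and radial projection identifies its domain with the sphere $S^{n+3}$. By the Borsuk–Ulam theorem, it takes the same value at some $\alpha$ and at $-\alpha$. Let $p_+$ and $p_-$ be the corresponding paths.

**Step 3: the commands stay close.** We work on $[t_0,t_0+1]$, and put $W=\sup|\Delta\omega|$. By (1),
$$
\|\Delta p\|\le W,\qquad\|\Delta\dot p\|\le W,\qquad\|\Delta\ddot p\|\le(1+\bar\omega)W.
$$
Write $\Delta\varepsilon=y_0+y_1$, where
$$
y_0=F_0(p_+)-F_0(p_-),\qquad y_1=\Phi_\alpha(p_+)+\Phi_\alpha(p_-).
$$
Then $|\ddot y_0|\le CW$, $|\ddot y_1|\le CH/h^2$ and $|\Delta\varepsilon|\le2\delta$. Apply (3), and then (19) with $\tau=\sqrt\mu/K$, to get
$$
W\le2K^2\delta+\frac{4K^2\delta}{\sqrt\mu}+C\sqrt\mu\Big(W+\frac H{h^2}\Big).
$$
Since $K^2\delta\le\mu H/h^2$, for small $\mu$ this yields
$$
W\le C\sqrt\mu\,H/h^2. \tag{20}
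$$
In particular, $\|\Delta p\|\le h/4$, because $m\ge4$ and $h$ is small.

**Step 4: both robots cross a bump of full height.** We have $|F_0(p_+)|\le\delta+H\le2H$. By (19) with $\tau=\sqrt H$, the time derivative of $F_0(p_+)$ is at most $C\sqrt H$ in magnitude. So $p_+$ stays within $CH$ of $\Gamma_0$ and moves almost tangentially to it. For small $h$, its projection onto $\Gamma_0$ along the gradient lines of $F_0$ moves in one direction with speed at least $1/2$.

During $[t_0+1/4,t_0+3/4]$, this projection covers a length of at least $\ell/L$, so it passes $J$ consecutive points $o_i$. One of them has $|\alpha_i|=1$. At the time $t_*$ of that passage, $\|p_+-o_i\|\le CH\le h/4$, and hence $\|p_--o_i\|\le h/2$. Thus $|y_1(t_*)|=2H$.

Take $h$ so small that $h\le1/8$ and $\bar\omega h\le1/8$. At the times $t_*\pm2h$, the point $p_+$ is at a distance between $7h/4$ and $2h$ from $p_+(t_*)$. Both robots are then at distances between $5h/4$ and $5h/2$ from $o_i$. They are outside every bump, so $y_1(t_*\pm2h)=0$.

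Taking the second difference of $y_1=\Delta\varepsilon-y_0$ at these three times, and using (20), we obtain
$$
4H\le8\delta+Ch^2W\le(8\mu+C\sqrt\mu)H.
$$
This is false for a sufficiently small $\mu$ that does not depend on $n$ or $K$. The uniform steady-state error is therefore at least
$$
\delta=\frac{\mu c_1h^{m-2}}{(h^{-1}+K)^2}\ge\frac{c}{n^{m-2}(n+K)^2}.\qquad∎
$$

**Remark 2.** Position feedback of bounded gain does not improve the rate. Let $f$ and $g$ also depend on $(p,\theta)$, and add $L_0\max_{[t_0,t]}(\|\Delta p\|+|\Delta\theta|)$ to the right side of (3), with $L_0$ fixed. For the two runs of Step 2, this term is at most $2L_0\int_{t_0}^t|\Delta\omega|$. Gronwall's inequality restores (3) for them with $K\exp(2L_0)$ in place of $K$. So Proposition 2 still holds, with $c$ depending on $L_0$.

*Proof of Theorem 1.* The lower bound is Proposition 2. For the upper bound, take $\omega_0=2P$, $K_0=CPk_0$ and $k=K/(CP)$, with the constants of Proposition 1(a).

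If $n\ge3$, let $N=\lfloor(n-3)/4\rfloor$. The controller then has order at most $n$, and $N+1\ge n/6$. Proposition 1(b) and (11) give (4). If $n\le2$, use (5) with $u=0$. This controller has no state and has gain at most $K$, and Lemma 1 bounds its error by $k^{-2}$. ∎

## VI. Conclusion

For static $C^m$ fields, $m\ge4$, with one regular closed isoline around a region of higher concentration, we have shown that the best uniform steady-state error with $n$ states and gain $K$ is of order $n^{2-m}(n+K)^{-2}$. A PI-like controller with a heading clock attains this rate, and its infinite-order version removes the error at a fixed gain. The results assume noise-free measurements, admissible initial poses, and sufficiently large gain and turning-rate limits. We have not optimized the constants or the convergence time, which may grow with the order and the gain.
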